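\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Blurring Mean Shift for Functional Data:\\ A Short Convergence Proof by Random Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Morimoto, Chen, Huang and Tsay for the blurring functional mean shift algorithm.
Each weighted average is replaced by the random choice of one neighbor to copy.
Two elementary probability bounds then show that every trajectory has finite length, with no smoothness assumption on the kernel and no lower bound on its nonzero values.
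The contributions are:
(1) a self-contained proof that the iterates converge, that their limits are stationary with negative curvature, and that distinct limits are separated;
(2) an example showing that the remaining assertion of the theorem, monotonicity of the average surrogate density, is false as stated, together with a proof of a corrected version; and
(3) an extension of the conclusions in (1) to the stochastic variant based on random partitions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Mean shift clusters a sample by repeatedly moving each point to a kernel-weighted average of the points around it \citep{fukunaga,cheng}.
In the blurring version the average is taken over the current positions, so the weights change at every step and convergence is not obvious.

For functional data, the non-blurring version was studied by \citet{ciollaro}, and the blurring functional mean shift (BFMS) by \citet{mcht}.
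Theorem~1 of the latter paper concerns a kernel supported on $[-\tau,\tau]$, which its authors take to be a truncated Gaussian.
It asserts that (A) the average surrogate density is nondecreasing, (B) every trajectory converges, (C) the limits are stationary and have negative curvature, and (D) distinct limits are at least $\tau$ apart.

The main difficulty is (B).
Since the iterates stay in the span of the data, Euclidean arguments apply, and several are known.\footnote{The proofs of \citet{mcht} are in a supplement that we have not seen. Our comparison is with the arguments described here.}
\citet{chen} follows the vertices of nested convex hulls and removes them layer by layer.
\citet{yamasaki} combine the ascent of an objective function with the {\L}ojasiewicz inequality for smooth kernels, and treat non-smooth kernels separately.
The shortest routes we know come from consensus theory.
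The theorem of \citet{lorenz} covers the truncated Gaussian.
Its proof stabilizes the zero pattern of products of the update matrices, bounds their positive entries from below, and applies a contraction estimate to each block.
It needs a lower bound on the nonzero weights, which fails for kernels that tend to zero at $\tau$.
That restriction is removed by \citet{touri}, using absolute probability sequences, and by \citet{bolouki} and \citet{proskurnikov}, using a sorting method also found by \citet{hendrickx}.
The sorting proofs first show that the order statistics of scalar states converge, and then need a second argument to return to the individual trajectories.

The proof given here takes one step.
Give each observation a label, and let it copy the label of a random neighbor instead of averaging.
The BFMS iterates are expectations under this process.
By symmetry of the weights, the probability that the sum of the labels rises is at least a fixed fraction of the probability that any label changes.
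An exponential of that sum therefore grows in expectation, and it is bounded.
The resulting inequality gives (B), (C) and (D) in a few lines each.
It works directly in the function space, and involves no convex hulls, sorting, connectivity analysis, contraction estimate or induction over clusters.

The copying process is the voter model \citep{holley}, and its relation to averaging is classical; see \citet{mossel}.
\citet{parasnis} use it with time-varying weights to interpret ergodicity and absolute probability sequences.
When the row sums of the weights do not change with time, the voter model has a linear martingale \citep[see, e.g.,][]{avila}.
Here they do change, and we use an exponential, as in the classical solution of the biased gambler's ruin problem.
The sum that we bound is a weighted form of the total $1$-energy of \citet{chazelle}.
What is new, as far as we know, is the use of these devices to prove convergence.
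Convergence itself, including that of the stochastic variant, can also be deduced from the consensus theorems above.

The contributions of this work are as follows.
\begin{enumerate}
\item We prove (B), (C) and (D) in full and from first principles, in any real Hilbert space.
Parts (B) and (D) are proved for general compactly supported kernels.
\item We show that (A) cannot be proved as stated, because it fails for the truncated Gaussian with any bandwidth and any $\tau$.
We prove that it holds at every step once an explicit truncation term is subtracted, and without that correction at all but finitely many steps.
\item We obtain (B), (C) and (D) for the stochastic variant, whose convergence is left open by \citet{mcht}.
\end{enumerate}

Section~\ref{sec:method} recalls the algorithms and Section~\ref{sec:conv} states the results.
Section~\ref{sec:example} gives the counterexample and Section~\ref{sec:concl} concludes.
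In the Supplementary Material at the end of this article, Part~A records two derivative formulas and Part~B contains all proofs.

\section{Methodology}\label{sec:method}

\subsection{The BFMS iteration on a Hilbert space}

Let $f_1,\dots,f_n$ belong to a real Hilbert space $\calH$, for example $L^2([0,1])$, and let $K_h:[0,\infty)\to[0,\infty)$ be a kernel with $K_h(0)>0$.
BFMS starts from $f_i^{(0)}=f_i$ and iterates
\begin{equation}\label{eq:update}
f_i^{(\nu+1)}=\frac{1}{s_i^{(\nu)}}\sum_{j=1}^n w_{ij}^{(\nu)}f_j^{(\nu)},
\qquad s_i^{(\nu)}=\sum_{j=1}^n w_{ij}^{(\nu)},
\end{equation}
with the weights
\begin{equation}\label{eq:weights}
w_{ij}^{(\nu)}=\frac{K_h(d_{ij}^{(\nu)})}{K_h(0)},
\qquad d_{ij}^{(\nu)}=\|f_i^{(\nu)}-f_j^{(\nu)}\|.
\end{equation}
Write $F^{(\nu)}=\{f_i^{(\nu)}\}_{i=1}^n$ and $D=\max_{i,j}\|f_i-f_j\|$.
The surrogate density and its average are
\[
\rho(f\mid F^{(\nu)})=\frac1n\sum_{j=1}^n K_h(\|f-f_j^{(\nu)}\|),
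\qquad
\rho(F^{(\nu)})=\frac1{n^2}\sum_{i,j=1}^n K_h(d_{ij}^{(\nu)}).
\]

\subsection{The stochastic variant}

In the stochastic algorithm of \citet{mcht}, the index set is partitioned afresh at each step and each function is averaged within its own block.
This is \eqref{eq:update} with the weight in \eqref{eq:weights} replaced by $0$ whenever $i$ and $j$ lie in different blocks at step $\nu$.
In both algorithms the weights are symmetric and $w_{ii}^{(\nu)}=1$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Main convergence theorem}

We make the support condition precise as follows:
\begin{equation}\label{eq:cond}
K_h\text{ is bounded},\qquad K_h(t)=0\text{ for }t>\tau,\qquad
\inf_{0\le t\le r}K_h(t)>0\text{ for }0\le r<\tau .
\end{equation}
Every kernel that is nonincreasing in $|t|$ and has support $[-\tau,\tau]$ satisfies \eqref{eq:cond}.
This includes the kernel adopted by \citet{mcht},
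\begin{equation}\label{eq:gauss}
K_h(t)=\frac{1}{\sqrt{2\pi}\,h}\,e^{-t^2/(2h^2)}\,\calI(t\le\tau),
\end{equation}
where $\calI$ denotes an indicator.

\begin{thm}[Convergence properties]\label{thm:main}
Let $K_h$ satisfy \eqref{eq:cond}. In parts (A) and (C), let it be the kernel \eqref{eq:gauss}.
\renewcommand{\labelenumi}{(\Alph{enumi})}
\begin{enumerate}
\item {\bf Monotonicity, in corrected form.}
Let $N^{(\nu)}$ be the number of ordered pairs $(i,j)$ with $d_{ij}^{(\nu)}\le\tau$. Then
\[
\rho(F^{(\nu)})-K_h(\tau)\,N^{(\nu)}/n^2
\]
is nondecreasing in $\nu$, and $N^{(\nu)}$ is eventually constant.
Thus $\rho(F^{(\nu+1)})\ge\rho(F^{(\nu)})$ whenever $N^{(\nu+1)}\ge N^{(\nu)}$.
This covers all but finitely many $\nu$, and every $\nu$ if $D\le\tau$.

\item {\bf Convergence.}
For each $i$ we have $\sum_\nu\|f_i^{(\nu+1)}-f_i^{(\nu)}\|<\infty$, and $f_i^{(\nu)}$ converges in norm to some $f_i^{(\infty)}\in\calH$.

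\item {\bf Stationarity and curvature.}
For large $\nu$, the first two G\^ateaux derivatives of $\rho(\cdot\mid F^{(\nu)})$ exist at each $f_i^{(\nu)}$.
For all $g,g_1,g_2\in\calH$,
\begin{align*}
\lim_{\nu\to\infty}\delta\rho(f\mid F^{(\nu)})[g]\big|_{f=f_i^{(\nu)}}&=0,\\
\lim_{\nu\to\infty}\delta^2\rho(f\mid F^{(\nu)})[g_1,g_2]\big|_{f=f_i^{(\nu)}}
&=-\frac{|C_i|\,K_h(0)}{nh^2}\,\ip{g_1}{g_2},
\end{align*}
where $C_i=\{j:f_j^{(\infty)}=f_i^{(\infty)}\}$.
The limiting form is strictly negative definite.

\item {\bf Separation of the cluster centers.}
If $f_i^{(\infty)}\ne f_j^{(\infty)}$, then $\|f_i^{(\infty)}-f_j^{(\infty)}\|\ge\tau$.
\end{enumerate}
\end{thm}

For $\calH=L^2([0,1])$, parts (B), (C) and (D) contain the corresponding assertions of \citet{mcht}.
Their proofs do not use (A).
Section~\ref{sec:example} shows that the original form of (A) is false.

\begin{rmk}[other kernels]\label{rmk:kernels}
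Part (B) uses only that $K_h$ is bounded and $K_h(0)>0$.
Part (D) needs positivity inside the support, because two functions whose distance is a zero of $K_h$ never move.
Part (C) needs curvature at the origin, as the flat kernel shows.
It holds, with $2\varphi'(0)$ in place of $-K_h(0)/h^2$, for any kernel satisfying \eqref{eq:cond} that equals $\varphi(t^2)$ on $[0,\tau]$, where $\varphi$ is $C^2$, $\varphi'(0)<0$, and either $\varphi(\tau^2)>0$ or $\varphi,\varphi',\varphi''$ all vanish at $\tau^2$.
\end{rmk}

\subsection{The key estimate}

The theorem rests on the following inequality, in which the kernel plays no role.

\begin{lem}[Finite total interaction]\label{lem:key}
Let $(w_{ij}^{(\nu)})$, $\nu\ge0$, be any sequence of symmetric nonnegative $n\times n$ matrices with unit diagonal and row sums at most $S$.
Then the iterates \eqref{eq:update} satisfy
\[
\sum_{\nu=0}^\infty\sum_{i,j=1}^n w_{ij}^{(\nu)}\,\|f_i^{(\nu)}-f_j^{(\nu)}\|\le 2D\,(3S^n)^{n^2}.
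\]
\end{lem}

\subsection{Convergence of the stochastic variant}

Lemma~\ref{lem:key} allows arbitrary symmetric weights, so it also applies to random partitions.

\begin{prop}[Stochastic BFMS]\label{prop:stoch}
Under \eqref{eq:cond}, the stochastic variant satisfies (B) for every sequence of partitions.
Suppose also that the partitions are independent, and that at each step any two indices share a block with probability at least $p>0$.
Then, almost surely, (D) holds, and so does (C) for the kernel \eqref{eq:gauss}.
\end{prop}

The hypothesis holds for independent uniform partitions into blocks of prescribed sizes, not all equal to one.

\section{A counterexample to uncorrected monotonicity}\label{sec:example}

The kernel \eqref{eq:gauss} jumps at $\tau$.
When two neighbors are pulled more than $\tau$ apart, the density loses a fixed amount, while the gain from the motion can be arbitrarily small.

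\begin{prop}\label{prop:counter}
Let $K_h$ be the kernel \eqref{eq:gauss} with any $h,\tau>0$.
Let $m\ge2$ be an integer with $m>(\tau/h)^2e^{\tau^2/(2h^2)}$, and take as data the $2m+2$ constant functions in $L^2([0,1])$ with values
\[
\underbrace{-\tau/m,\ \dots,\ -\tau/m}_{m},\qquad 0,\qquad \tau,\qquad
\underbrace{\tau+\tau/m,\ \dots,\ \tau+\tau/m}_{m}.
\]
Then $\rho(F^{(1)})<\rho(F^{(0)})$.
\end{prop}

For example, take $h=\tau=2$ and the six values $-1,-1,0,2,3,3$.
The quantity $n^2\rho(F^{(\nu)})/K_h(0)$ equals $10+8e^{-1/8}+2e^{-1/2}>18.2$ at $\nu=0$, and is at most $18$ at $\nu=1$.

\section{Conclusion}\label{sec:concl}

BFMS converges because its weights are symmetric and bounded, and each function gives a fixed weight to itself.
Random copying turns these facts into one inequality, from which convergence, separation and the limiting curvature follow for both the full and the stochastic algorithm.
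Monotonicity of the surrogate density is not needed, and in general it holds only after a correction for truncation.
The constant in Lemma~\ref{lem:key} is too large to give a useful bound on the number of iterations.
We also do not address whether the stochastic and full algorithms have nearby limits.

\appendix
\section*{Supplementary Material}

\section{G\^ateaux derivatives}

For $\Psi:\calH\to\mathbb{R}$, let $\delta\Psi(f)[g]$ be the derivative of $\Psi(f+\epsilon g)$ at $\epsilon=0$, and let $\delta^2\Psi(f)[g_1,g_2]$ be that of $\delta\Psi(f+\epsilon g_2)[g_1]$.
If $\Psi(f)=\varphi(\|f-v\|^2)$ with $\varphi$ of class $C^2$, and $x=f-v$, the chain rule gives
\begin{equation}\label{eq:deriv}
\begin{aligned}
\delta\Psi(f)[g]&=2\varphi'(\|x\|^2)\ip{x}{g},\\
\delta^2\Psi(f)[g_1,g_2]&=2\varphi'(\|x\|^2)\ip{g_1}{g_2}+4\varphi''(\|x\|^2)\ip{x}{g_1}\ip{x}{g_2}.
\end{aligned}
\end{equation}

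\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}

The weights are fixed numbers throughout this proof.
Give index $i$ the label $Z_i^{(0)}=i$.
At step $\nu$, each $i$ picks an index $j$ with probability $w_{ij}^{(\nu)}/s_i^{(\nu)}$, independently of all other picks, and sets $Z_i^{(\nu+1)}=Z_j^{(\nu)}$.
The vectors $\E f_{Z_i^{(\nu)}}$ start at $f_i$ and obey \eqref{eq:update}.
Hence $f_i^{(\nu)}=\E f_{Z_i^{(\nu)}}$, and so
\[
\|f_i^{(\nu)}-f_j^{(\nu)}\|\le D\,\P(Z_i^{(\nu)}\ne Z_j^{(\nu)}).
\]
Let $q_\nu$ be the sum of $w_{ij}^{(\nu)}$ over the ordered pairs with $Z_i^{(\nu)}<Z_j^{(\nu)}$.
By symmetry, the ordered pairs with unequal labels have total weight $2q_\nu$.
The sum in the lemma is therefore at most $2D\sum_\nu\E q_\nu$.

Given the labels $Z^{(\nu)}$, consider two disjoint events for the next step.
\begin{itemize}
\item \emph{No label changes.}
This has probability at least $1-2q_\nu$, by the union bound and $s_i^{(\nu)}\ge1$.
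\item \emph{The sum of the labels rises.}
This has probability at least $q_\nu/S^n$.
Indeed, for each pair with $Z_i^{(\nu)}<Z_j^{(\nu)}$, it occurs if $i$ picks $j$ and every other index picks itself.
These outcomes are distinct, and each has probability $w_{ij}^{(\nu)}/\prod_k s_k^{(\nu)}\ge w_{ij}^{(\nu)}/S^n$.
\end{itemize}
Put $\Lambda_\nu=(3S^n)^{Z_1^{(\nu)}+\dots+Z_n^{(\nu)}}$, so that $1\le\Lambda_\nu\le(3S^n)^{n^2}$.
The first event leaves $\Lambda_\nu$ unchanged and the second multiplies it by at least $3S^n$.
Discarding all other outcomes,
\[
\E[\Lambda_{\nu+1}\mid Z^{(\nu)}]\ \ge\ \Lambda_\nu\,(1-2q_\nu+3q_\nu)\ \ge\ \Lambda_\nu+q_\nu .
\]
Taking expectations and summing over $\nu$ gives $\sum_\nu\E q_\nu\le(3S^n)^{n^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:key} to the weights \eqref{eq:weights} produced by the algorithm, with $S=n\sup K_h/K_h(0)$.
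In particular,
\begin{equation}\label{eq:vanish}
K_h(d_{ij}^{(\nu)})\,d_{ij}^{(\nu)}\to0\qquad\text{for all }i,j.
\end{equation}

\paragraph{Part (B).}
By \eqref{eq:update} and $s_i^{(\nu)}\ge1$, we have $\|f_i^{(\nu+1)}-f_i^{(\nu)}\|\le\sum_jw_{ij}^{(\nu)}d_{ij}^{(\nu)}$.
This is summable in $\nu$ by the lemma, so the sequence $f_i^{(\nu)}$ is Cauchy.

\paragraph{Part (D).}
If $d_{ij}^{(\nu)}$ had a limit in $(0,\tau)$, then by \eqref{eq:cond} both factors in \eqref{eq:vanish} would eventually be bounded away from zero, a contradiction.

\paragraph{Part (C).}
If $j\in C_i$, then $d_{ij}^{(\nu)}\to0$.
If $j\notin C_i$, then $K_h(d_{ij}^{(\nu)})\to0$ by \eqref{eq:vanish}, whereas $K_h\ge K_h(\tau)>0$ on $[0,\tau]$.
Hence, for all large $\nu$,
\begin{equation}\label{eq:frozen}
d_{ij}^{(\nu)}<\tau\ \text{ for }j\in C_i,\qquad d_{ij}^{(\nu)}>\tau\ \text{ for }j\notin C_i .
\end{equation}
For such $\nu$, and for $f$ in a neighborhood of $f_i^{(\nu)}$,
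\[
\rho(f\mid F^{(\nu)})=\frac1n\sum_{j\in C_i}\varphi(\|f-f_j^{(\nu)}\|^2),
\qquad \varphi(r)=K_h(0)\,e^{-r/(2h^2)} .
\]
Apply \eqref{eq:deriv} to each term, with $x=f_i^{(\nu)}-f_j^{(\nu)}\to0$.
Its first derivative tends to $0$, and its second tends to $2\varphi'(0)\ip{g_1}{g_2}=-K_h(0)\ip{g_1}{g_2}/h^2$.

\paragraph{Part (A).}
This is the known ascent argument for the shadow kernel \citep{cheng,yamasaki}, which we give in full.
Let $G(t)=h^{-2}\int_t^\infty rK_h(r)\,dr$.
For the kernel \eqref{eq:gauss}, $G(t)=K_h(t)-K_h(\tau)\calI(t\le\tau)$, so the quantity displayed in (A) equals $n^{-2}\sum_{i,j}G(d_{ij}^{(\nu)})$.
Since $K_h$ is nonincreasing,
\[
G(b)-G(a)=\frac1{h^2}\int_b^a rK_h(r)\,dr\ \ge\ \frac{K_h(a)}{2h^2}\,(a^2-b^2)
\qquad\text{for all }a,b\ge0 .
\]
Drop the superscript $\nu$ and mark step $\nu+1$ by a prime.
It suffices to show that $\sum_{i,j}w_{ij}\{d_{ij}^2-(d_{ij}')^2\}\ge0$.
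Let $u_i=f_i'-f_i$, so that $\sum_jw_{ij}(f_j-f_i)=s_iu_i$.
By symmetry,
\[
\sum_{i,j}w_{ij}\ip{f_j-f_i}{u_i-u_j}=2\sum_is_i\|u_i\|^2=\sum_{i,j}w_{ij}\bigl(\|u_i\|^2+\|u_j\|^2\bigr).
\]
Expanding $(d_{ij}')^2=\|(f_i-f_j)+(u_i-u_j)\|^2$ now gives
\begin{align*}
\sum_{i,j}w_{ij}\{d_{ij}^2-(d_{ij}')^2\}
&=\sum_{i,j}w_{ij}\bigl(2\|u_i\|^2+2\|u_j\|^2-\|u_i-u_j\|^2\bigr)\\
&=\sum_{i,j}w_{ij}\|u_i+u_j\|^2\ \ge\ 0 .
\end{align*}
By \eqref{eq:frozen}, $N^{(\nu)}$ is eventually constant.
If $D\le\tau$, then $N^{(\nu)}=n^2$ for all $\nu$, because averaging does not increase the diameter. \qed

\paragraph{The kernels of Remark~\ref{rmk:kernels}.}
If $\varphi(\tau^2)>0$, then $K_h$ is bounded away from zero on $[0,\tau]$, and the proof of (C) is unchanged.
In the other case, $\varphi$ extended by zero is $C^2$ on $[0,\infty)$.
Then \eqref{eq:deriv} applies to every term of $\rho$, and the derivatives of the terms with $j\notin C_i$ tend to zero by (D).

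\subsection{Proof of Proposition~\ref{prop:stoch}}

Lemma~\ref{lem:key} applies to each realized sequence of partitions, always with the same bound.
This gives (B) as before.
Under the further hypothesis, the partition at step $\nu$ is independent of $F^{(\nu)}$.
Taking expectations over the partitions,
\[
\frac{p}{K_h(0)}\,\E\sum_{\nu,i,j}K_h(d_{ij}^{(\nu)})\,d_{ij}^{(\nu)}
\ \le\ \E\sum_{\nu,i,j}w_{ij}^{(\nu)}d_{ij}^{(\nu)}
\ \le\ 2D\,(3S^n)^{n^2}.
\]
Thus \eqref{eq:vanish} holds almost surely.
The proofs of (C) and (D) used only (B) and \eqref{eq:vanish}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Identify constant functions with their values.
Put $\kappa=e^{-\tau^2/(2h^2)}$ and $\theta=e^{-\tau^2/(2h^2m^2)}$, so that $\theta>\kappa$.
Call the first $m+1$ points the left group and the others the right group.
The only interacting pair across the groups is $\{0,\tau\}$, so
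\[
n^2\rho(F^{(0)})/K_h(0)=2(m^2+1+2m\theta)+2\kappa .
\]
The point $0$ moves to $\tau(\kappa-\theta)/(1+\kappa+m\theta)<0$, and the points at $-\tau/m$ remain negative.
By the symmetry $x\mapsto\tau-x$, the whole right group moves to values above $\tau$.
The groups no longer interact, so $n^2\rho(F^{(1)})/K_h(0)\le2(m+1)^2$.
Using $1-e^{-y}\le y$ and the choice of $m$,
\[
\frac{n^2}{K_h(0)}\bigl\{\rho(F^{(1)})-\rho(F^{(0)})\bigr\}
\le4m(1-\theta)-2\kappa\le\frac{2\tau^2}{mh^2}-2\kappa<0 .
\]
This proves the proposition.
The strict inequalities persist if the middle gap is slightly shorter than $\tau$, so the failure does not depend on the value assigned to $K_h$ at $\tau$. \qed

\end{document}
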